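# The trajectories of a separately extrapolated projection algorithm for the linear multiple-sets split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous projection algorithm of Dang and Gao extrapolates the domain constraints and the image constraints by separate factors. We determine which curves its iterates can follow when all constraints are closed linear subspaces of Hilbert spaces, at least two lie in the domain, and the only solution is zero. For every fixed step size in $(0,1)$ and all weights, a continuous curve can be followed to any accuracy, on a suitable problem and from a suitable starting point, if and only if its norm is nonincreasing and it tends weakly to zero. In particular, norm convergence can fail for three subspaces, which is the smallest possible number.

**Keywords:** multiple-sets split feasibility problem; extrapolation; strong convergence; positive operator

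**MSC 2020:** 47J25, 65K05, 90C25

## 1. Introduction

Given closed convex sets $C_i$, $Q_j$ in two real Hilbert spaces and a bounded linear operator $A\neq0$ between these spaces, the multiple-sets split feasibility problem [4] asks for a point $x$ with

$$x\in\bigcap_{i=1}^tC_i,\qquad Ax\in\bigcap_{j=1}^rQ_j.\tag{1.1}$$

The simultaneous methods of [4], [5] move along a weighted sum of projection directions, and the extrapolation of Pierra [15] (see also [6]) lengthens such a sum by an adaptive factor. Dang and Gao [7] use one factor for the sets $C_i$ and another for the sets $Q_j$, and prove convergence in finite dimensions. A common factor changes only the length of a step, whereas separate factors also change its direction. We ask how far this can divert the iterates when all the sets are linear subspaces.

For $t\ge2$ we show that Fejér monotonicity and weak convergence are, up to arbitrarily small errors, the only restrictions on the path (Theorem 3.1). The subspaces, the operator $A$ and the starting point are constructed from the desired curve. The result holds already for $t=2$, $r=1$, where the image factor plays no role and the method adds one extrapolated step to a fixed Landweber step. With a common factor, or with $t=r=1$, the iterates converge in norm (Proposition 2.1).

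The earlier examples of failure of norm convergence known to us are of two kinds. Those of Hundal [10] and their descendants [1], [2] use a convex set that is not a subspace. Those of Paszkiewicz [14], Kopecká and Müller [11], and Kopecká and Paszkiewicz [12] use subspaces visited in a specially chosen order, which cannot be quasi-periodic [16]. Here the sets are subspaces, every set is used in every step, and the algorithm selects its own coefficients. The closest positive result is due to Leitão and Svaiter [13]. For a cyclic method with steps of the same type, they prove weak convergence, and prove norm convergence after truncating the step sizes.

We borrow from [10]–[12], [14] the ideas of turning a vector slowly and of treating odd and even stages differently. Prescribing iterates and then interpolating linear operators is familiar from performance estimation [3].

Section 2 contains the algorithm and the tools, Section 3 the main theorem, and Section 4 two examples, one of them finite-dimensional. Section 5 lists what remains open.

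## 2. Preliminaries

All sets $C_i,Q_j$ are closed linear subspaces. We describe them by their distance functions, so that the subgradient projections of [7] are exact projections. Fix positive weights with $\sum\alpha_i+\sum\beta_j=1$, and put

$$H=\sum_i\alpha_i(I-P_{C_i}),\qquad G=\sum_j\beta_j(I-P_{Q_j}),\qquad\varrho=\|A\|^2.$$

**Algorithm 2.1** ([7, Algorithm 3.1]). Choose $x^0$ and set

$$x^{k+1}=x^k-s\lambda_kHx^k-\frac s\varrho\,m_kA^*GAx^k,\qquad
\lambda_k=\frac{\langle Hx^k,x^k\rangle}{\|Hx^k\|^2},\quad m_k=\frac{\langle GAx^k,Ax^k\rangle}{\|GAx^k\|^2}.$$

A factor with zero denominator is taken to be $1$.

Throughout, $0<s<1$. This is the range allowed in [7] when $\varrho=1$, and it contains that range for every $\varrho$.

The following facts use known techniques. The proof of (b) is the minimal residual argument of [9].

**Proposition 2.1.** *Suppose that $0$ is the only solution of (1.1).*

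(a) *The norms $\|x^k\|$ are nonincreasing, and $x^k\rightharpoonup0$.*

(b) *If $1/\kappa\le\lambda_k/m_k\le\kappa$ for $m\le k<n$, then*

$$\|x^m-x^n\|^2\le\Big(1+\frac{2\sqrt\kappa}{1-s}\Big)\big(\|x^m\|^2-\|x^n\|^2\big).\tag{2.1}$$

*Hence $\|x^k\|\to0$ if one $\kappa$ works for all $k$, as it does when $t=r=1$.*

*Proof.* Put $G'=A^*GA/\varrho$, $B_k=\lambda_kH+m_kG'$ and $e_k=\langle B_kx^k,x^k\rangle$. Then $\|B_kx^k\|^2\le2e_k$, so
$$\|x^k\|^2-\|x^{k+1}\|^2\ge2s(1-s)e_k.$$
Since $\lambda_k,m_k\ge1$, we get $(H+G')x^k\to0$. As $H+G'$ has dense range, (a) follows.

Let $l\in[m,n]$ minimize $\langle(H+G')x^l,x^l\rangle$. For $m\le k<n$ we have $\langle B_kx^l,x^l\rangle\le\kappa e_k$, and hence $|\langle B_kx^k,x^l\rangle|\le\sqrt\kappa\,e_k$. Summation gives, with $b=\sqrt\kappa/(1-s)$,
$$\|x^m-x^l\|^2\le(1+b)(\|x^m\|^2-\|x^l\|^2),\qquad\|x^l-x^n\|^2\le b(\|x^l\|^2-\|x^n\|^2).$$
The triangle and Cauchy–Schwarz inequalities give (2.1). ∎

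The same proof applies to Pierra's common factor, with $\kappa=1$.

For a symmetric matrix $B$ and a finitely supported real sequence $z$, write $B[z]=\sum B_{jl}z_jz_l$.

**Lemma 2.1** ([17]). *If $B_{jl}=\langle b^j,x^l\rangle$ is symmetric and $\|\sum z_jb^j\|^2\le B[z]$ for all $z$, then there is a self-adjoint operator $0\le K\le I$ with $Kx^j=b^j$ for all $j$.*

*Proof.* The map $Tz=\sum z_jb^j$ is a contraction on the Hilbert space defined by the form $B$, and $T^*x^l$ is the class of the $l$th unit sequence. Take $K=TT^*$. ∎

**Lemma 2.2** (cf. [8]). *Let $\alpha,\alpha'>0$ and $0\le H\le\frac12\min(\alpha,\alpha')I$ on $X$. There are orthogonal projections $P,P'$ on $X\oplus X$ with $\alpha P+\alpha'P'=H\oplus((\alpha+\alpha')I-H)$.*

*Proof.* Apply the functions
$$p(h)=\frac{h(\alpha'-h)}{\alpha(\alpha+\alpha'-2h)},\qquad p'(h)=\frac{h(\alpha-h)}{\alpha'(\alpha+\alpha'-2h)}$$
to $H$. They satisfy $\alpha p+\alpha'p'=h$ and $\alpha^2p(1-p)=\alpha'^2p'(1-p')$. Let $P$ have diagonal entries $p,1-p$ and off-diagonal entries $\sqrt{p(1-p)}$. Define $P'$ likewise, with the negative square root. ∎

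**Lemma 2.3.** *Let $p,q$ be linearly independent with $\langle q,p-q\rangle>0$. Let $Z\cong\ell^2$ be orthogonal to both, and put $Y=\operatorname{span}\{p,q\}\oplus Z$. For each integer $L\ge1$ there is a self-adjoint $T$ on $Y$ such that $S=I-sT$ satisfies:*

(a) *$S^Lp=q$, and the vectors $S^jp$, $0\le j\le L$, are independent and lie within $\|p-q\|$ of $p$;*

(b) *$aI\le LT\le bI$, with $a,b>0$ independent of $L$.*

*Extended by zero, $T$ depends continuously on $(p,q)$, and $a,b$ are locally uniform.*

*Proof.* Take an orthonormal basis $f_1=p/\|p\|,f_2,\dots$ of $Y$ with $q/\|p\|=a_1f_1+a_2f_2$ and $a_2>0$. The hypothesis says that $a_1>a_1^2+a_2^2$. Thus $\left(\begin{smallmatrix}a_1&a_2\\a_2&1-a_1\end{smallmatrix}\right)$ has eigenvalues $\nu,1-\nu$ with $0<\nu\le\frac12$.

Continue it to an infinite Jacobi matrix $R$, with further diagonal entries $\frac12$ and further off-diagonal entries $\nu/4$. The spectrum of $R$ lies in $[\nu/2,1-\nu/2]$, and $Rp=q$. The vector $p$ is cyclic, so its spectral measure has infinite support. All assertions follow from the spectral theorem with $S=R^{1/L}$. ∎

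**Lemma 2.4.** *Let $\gamma\colon[0,\infty)\to\ell^2$ be continuous, with nonincreasing norm and $\gamma(\tau)\rightharpoonup0$ as $\tau\to\infty$. For each $\varepsilon>0$ there are $y_n\in\ell^2$ and $0=\tau_0<\tau_1<\dots\to\infty$ such that*

(a) *$\langle y_{n+1},y_n-y_{n+1}\rangle>0$;*

(b) *each $y_n$ is orthogonal to all but finitely many $y_m$;*

(c) *$y_n$ and $y_{n+1}$ lie within $\varepsilon$ of $\gamma(\tau)$ for $\tau_n\le\tau\le\tau_{n+1}$.*

*Proof.* Let $\delta=\varepsilon/18$. Choose $0=T_0<T_1<\dots\to\infty$ so that $\gamma$ oscillates by less than $\delta$ on each $[T_i,T_{i+1}]$. By weak convergence, truncation and rescaling give finitely supported $z_i$, with supports moving to infinity, such that
$$\|z_i-\gamma(T_i)\|<3\delta,\qquad\|z_i\|=\|\gamma(T_i)\|+\delta/(i+1).$$
We may assume that consecutive $z_i$ are independent.

Let $\varphi$ be the angle between $z_i$ and $z_{i+1}$, and let $b=\|z_{i+1}\|/\|z_i\|<1$. Join these points in their plane by $m$ steps, each rotating by $\varphi/m$ and multiplying the norm by $b^{1/m}$. For large $m$ we have $b^{1/m}<\cos(\varphi/m)$, which is (a). The inserted points lie within $2\|z_i-z_{i+1}\|<14\delta$ of $z_{i+1}$. Divide $[T_i,T_{i+1}]$ into $m$ parts. ∎

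## 3. The trajectories of the algorithm

**Theorem 3.1.** *Fix $s\in(0,1)$, $t\ge2$, $r\ge1$ and the weights. For a continuous curve $\gamma\colon[0,\infty)\to\ell^2$, the following are equivalent.*

(a) *$\|\gamma\|$ is nonincreasing and $\gamma(\tau)\rightharpoonup0$ as $\tau\to\infty$.*

(b) *For every $\varepsilon>0$ there are a Hilbert space $X\supset\ell^2$, a linear problem (1.1) on $X$ whose only solution is $0$, a starting point, and times $0=\tau_0<\tau_1<\dots\to\infty$, such that the iterates of Algorithm 2.1 satisfy*
$$\|x^k-\gamma(\tau)\|<\varepsilon\qquad(\tau_k\le\tau\le\tau_{k+1},\ k\ge0).$$

*In (b) one can take $C_2=\dots=C_t$, all $Q_j=\{0\}$, and $\|A\|=1$.*

Let $W_H(x)$ denote the projection of $x$ onto the line $\mathbb RHx$. If all $Q_j=\{0\}$, $\|A\|=1$ and $K=A^*A$, the algorithm reads

$$x^{j+1}=x^j-s\big(W_H(x^j)+Kx^j\big).\tag{3.1}$$

We shall prescribe the iterates and then find $H$ and $K$. For any sequence $(x^j)$ we write $d^j=(x^j-x^{j+1})/s$. The first lemma allows us to work as if the values of $H$ on different groups of iterates were of infinitely different sizes.

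**Lemma 3.1.** *Let $(x^j)_{j\ge0}$ have a biorthogonal sequence, and let $d^j=u^j+v^j$. Put $U_{jl}=\langle u^j,x^l\rangle$ and $V_{jl}=\langle v^j,x^l\rangle$. Suppose that the indices are partitioned into a sequence of finite classes, and let $\ell(j)$ be the position of the class of $j$. Assume:*

(a) *$V$ is symmetric, and $V[z]\ge2\|\sum z_jv^j\|^2+\sum\gamma_jz_j^2$ for some numbers $\gamma_j>0$;*

(b) *$U_{jl}=0$ if $\ell(j)<\ell(l)$, and for some numbers $c_j>0$ the matrix $(U_{jl}/c_j)$ is symmetric and positive definite on each class;*

(c) *$\langle u^j,x^j\rangle=\|u^j\|^2$, and $u^j$ has a nonzero component $\omega^j$ orthogonal to all $x^l$.*

*Then (3.1) holds for some self-adjoint operators $0\le H,K\le I$.*

*Proof.* Take the biorthogonal vectors $\psi^l$ in the closed span of the $x^j$. We choose positive numbers $\mu_0,\mu_1,\dots$ successively and put $a_j=c_j/\mu_{\ell(j)}$. Let $E_{jl}=0$ within a class, and let
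$$E_{jl}=E_{lj}=\frac{a_lU_{jl}}{a_j-a_l}\qquad\text{if }\ell(j)>\ell(l).$$
Then $F_{jl}=(U_{jl}+E_{jl})/a_j$ is symmetric.

For $\ell(j)>\ell(l)$, both $E_{jl}$ and $F_{jl}/\sqrt{\mu_{\ell(j)}\mu_{\ell(l)}}$ tend to zero with $\mu_{\ell(j)}$. Each choice of $\mu_m$ involves finitely many such pairs. These quantities can therefore be made smaller than arbitrary positive bounds, prescribed separately for each pair.

Let $2\phi_j$ be the least eigenvalue of the matrix in (b) on the class of $j$. By bounding row sums we arrange that
$$F[z]\ge\sum_j\phi_j\mu_{\ell(j)}z_j^2,\qquad\sum_j\frac{\mu_{\ell(j)}\|x^j\|^2}{c_j^2\phi_j}\le1.\tag{3.2}$$

Put $h^j=\sum_lE_{jl}\psi^l+\eta_j\omega^j$. If the entries $E_{jl}$ are small enough, the series converges and a small $\eta_j$ makes $\tilde u^j=u^j+h^j$ satisfy $\langle\tilde u^j,x^j\rangle=\|\tilde u^j\|^2>0$. All $\|h^j\|$ can be made as small as we wish, so we may also require
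$$2\Big\|\sum z_jh^j\Big\|^2+E[z]\le\sum\gamma_jz_j^2.$$
By (a), Lemma 2.1 now gives $K$ with $Kx^j=v^j-h^j$.

Since $\|\tilde u^j\|\le\|x^j\|$, (3.2) and the Cauchy–Schwarz inequality give $\|\sum z_j\tilde u^j/a_j\|^2\le F[z]$. Lemma 2.1 gives $H$ with $Hx^j=\tilde u^j/a_j$. Hence $W_H(x^j)=\tilde u^j$. ∎

The next lemma provides a finite configuration, which we call a *switch*. It lets the iterates leave one class and enter another, wherever the second stands in the sequence of classes.

**Lemma 3.2.** *There are integers $2\le N<J$, a basis $\xi^0,\dots,\xi^{J+1}$ of a Euclidean space $\Omega$, a self-adjoint $K_0$ on $\Omega$, and distinct positive numbers $c_0=1,c_1,\dots,c_{N-1}$ with the following properties. For $0\le i\le J$ put*
$$u^i=(\xi^i-\xi^{i+1})/s-K_0\xi^i,\qquad U^0_{il}=\langle u^i,\xi^l\rangle,\qquad\sigma_i=U^0_{ii}-\|u^i\|^2.$$

(a) *$0\le K_0\le I/40$ and $\ker K_0=\operatorname{span}\{\xi^0,\xi^{J+1}\}$.*

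(b) *The matrix $F^0=(U^0_{il}/c_i)_{i,l<N}$ is symmetric and positive definite, all $F^0_{0l}$ are nonzero, and $U^0_{iJ}=U^0_{i,J+1}=0$ for $i<N$.*

(c) *$U^0_{il}=0$ for $N\le i<J$ and $l\ne i$.*

(d) *$\sigma_0=0$ and $\sigma_i>0$ for $i\ge1$. Moreover $\sum_{i=1}^J\sigma_iz_i^2\le\frac1{40}\langle K_0\xi,\xi\rangle$ for $\xi=\sum_{i=1}^Jz_i\xi^i$.*

*Proof.* **Step 1: an orbit turning through more than a right angle.** Let $B=\operatorname{diag}(1,\nu)$ with $0<\nu<s/2$, and consider $b^{i+1}=b^i-sW_B(b^i)$. The second coordinate keeps its sign, and the ratio $z$ of the first coordinate to the second is mapped to
$$\varphi(z)=z\,\frac{1-sc}{1-s\nu c},\qquad c=\frac{z^2+\nu}{z^2+\nu^2}\in[1,1/\nu].$$
We have $\varphi(\nu)<0$, $\varphi(z)\to\infty$ as $z\to\infty$, and $\varphi(z)\le z(1-s)/(1-s\nu)$ for $z>0$. Thus $\nu$ has successive positive preimages tending to infinity. Take a long orbit with $b^{N-1}=(\nu,1)$. The first coordinate of $b^N$ is negative, while the direction of $b^0$ is close to $(1,0)$. Hence $\langle b^N,b^0\rangle<0$.

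Add $N$ further distinct positive eigenvalues to $B$, and give $b^0$ small nonzero components in their directions. The inequality persists, and $b^0,\dots,b^N$ become independent. Write $b^{i+1}=b^i-sc_iBb^i$, and scale $B$ so that $c_0=1$.

Now choose $c_1,\dots,c_{N-1}$ successively, each slightly larger than $\langle Bb^i,b^i\rangle/\|Bb^i\|^2$. Since $\langle Bb^0,b^1\rangle=(1-s)\langle Bb^0,b^0\rangle\ne0$, avoiding finitely many values at each choice makes the $c_i$ distinct and all $\langle Bb^0,b^l\rangle$ nonzero. With $d^i=c_iBb^i$, the numbers $\sigma_i'=\langle d^i,b^i\rangle-\|d^i\|^2$ satisfy $\sigma_0'=0$, while the others are negative and as close to zero as we wish.

Adjoin an orthogonal vector $o$ with $\|o\|^2=-2\langle b^N,b^0\rangle$. Put $\xi^i=b^i+o$ for $i\le N$, and $\zeta_0=o/2$. Then $\xi^0,\dots,\xi^N,\zeta_0$ are independent, and
$$\langle\xi^N-\zeta_0,\xi^0\rangle=0,\qquad\langle\xi^N-\zeta_0,\zeta_0\rangle>0,\qquad\langle d^i,\zeta_0\rangle=0\quad(i<N).$$
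Let $\psi^i$ denote the dual basis in their span. For $1\le i<N$ choose $\kappa_i>0$ with
$$0<\sigma_i'+(2/s-1)\kappa_i-\kappa_i^2\|\psi^i\|^2<\kappa_i/200,\tag{3.3}$$
and put $\kappa_0=0$. The $\kappa_i$ can be taken to tend to zero with the $\sigma_i'$. We may therefore assume that $\|\sum\kappa_i\psi^i\otimes\psi^i\|<1/80$ and that
$$F^0_{il}=\langle Bb^i,b^l\rangle-\delta_{il}\kappa_i/c_i$$
is positive definite.

**Step 2: a linear passage to a point near $\zeta_0$.** Let $\Pi$ project onto $(\xi^0)^\perp$, and let $\mathcal A$ be the affine space of all $\zeta\in\zeta_0+\operatorname{span}\{\xi^0,\dots,\xi^N\}$ with $\zeta-\zeta_0\perp\xi^0$. For $\zeta\in\mathcal A$ near $\zeta_0$, Lemma 2.3 applies to $\Pi\xi^N$, $\Pi\zeta$ and a new space $Z$. It gives an operator $T_\zeta$ of norm $O(1/L)$.

Define $\Phi(\zeta)\in\mathcal A$ by
$$\langle d^i,\Phi(\zeta)\rangle=\langle T_\zeta\Pi\zeta,\xi^i\rangle\qquad(i<N).\tag{3.4}$$
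This determines a continuous map with $\|\Phi(\zeta)-\zeta_0\|=O(1/L)$. For large $L$, Brouwer's theorem gives a fixed point $\zeta$. With the corresponding $T,S,Y$, put $J=N+L$ and
$$\xi^{N+i}=(I-\Pi)\xi^N+S^i\Pi\xi^N\qquad(0\le i\le L).$$
Then $\xi^J=\zeta$, and $\xi^0,\dots,\xi^J$ are independent.

On the direct sum of $Y$ and $\operatorname{span}\{\xi^0,\dots,\xi^{N-1}\}$ define a symmetric form by
$$V^0(y,x)=\langle Ty,x\rangle\quad(y\in Y),\qquad V^0(\xi^i,\xi^l)=\kappa_i\delta_{il}\quad(i,l<N).$$
It vanishes against $\xi^0$. For large $L$, its value at $y+\sum_{i<N}z_i\xi^i$ is at least $\frac12(\langle Ty,y\rangle+\sum\kappa_iz_i^2)$.

Let $K_0$ represent this form on $\operatorname{span}\{\xi^0,\dots,\xi^J\}$. Then $K_0=\sum\kappa_i\psi^i\otimes\psi^i+O(1/L)$. Hence $\sigma_0=0$, and for $1\le i<N$ the number $\sigma_i$ tends to the middle expression in (3.3). Fix $L$ so large that $0<\sigma_i<\kappa_i/200$ for these $i$ and $\|K_0\|<1/40$. We have $U^0_{il}=c_iF^0_{il}$ for $i,l<N$, and $U^0_{iJ}=0$ for $i<N$ by (3.4). Also $u^i=0$ for $N\le i<J$.

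Decrease the diagonal entries $\langle K_0\xi^i,\xi^i\rangle$, $N\le i<J$, by very small amounts, keeping all other entries. Each of these $u^i$ becomes a small positive multiple of the $i$th vector of the basis dual to $\xi^0,\dots,\xi^J$. Thus (c) holds for $l\le J$, and these $\sigma_i$ are positive and arbitrarily small.

**Step 3: the last point.** Adjoin a new orthogonal unit vector $o'$ with $K_0o'=0$. Add $ao'$ to $\xi^0,\dots,\xi^J$, and put $\xi^{J+1}=(a-s\theta)o'$. The vectors $u^i$, $i<J$, do not change and are orthogonal to $\xi^{J+1}$. The number $\sigma_J$ is a constant plus $\theta(a-\theta)$. Choose $a\ne s\theta$ so that it is positive and very small. All assertions now hold. ∎

*Proof of Theorem 3.1.* The implication (b)⇒(a) follows from Proposition 2.1(a) by letting $\varepsilon\to0$. Assume (a), and take $(y_n)$ from Lemma 2.4 with accuracy $\varepsilon/4$. We construct data for Lemma 3.1.

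**Step 1: the iterates.** Adjoin to $\ell^2$ mutually orthogonal spaces $\Omega_n\cong\Omega$ and $Z_n\cong\ell^2$, $n\ge0$, and a line $\Omega_{-1}$ spanned by a small vector $\xi^{J+1}_{-1}$. Let $\xi^i_n\in\Omega_n$ be a small multiple of the switch. Lemma 3.2 is invariant under this scaling, and $F^0$ will refer to the scaled copy. Put
$$p_n=y_n+\xi_{n-1}^{J+1},\qquad q_n=y_{n+1}+\xi_n^0,\qquad Y_n=\operatorname{span}\{p_n,q_n\}\oplus Z_n.$$
For small enough copies, $\langle q_n,p_n-q_n\rangle>0$. Let $T_n,S_n$ be given by Lemma 2.3, with large integers $L_n$ to be chosen in Step 5.

The sequence $(x^j)$ consists of consecutive *rounds*. Round $n$ contains the *slow points* $S_n^jp_n$, $0\le j<L_n$, followed by the *switch points* $w^i_n=y_{n+1}+\xi_n^i$, $1\le i\le J$. Within one round we omit the subscript $n$.

We make one correction. Let $\bar x=S^{L-1}p$ be the last slow point, and let $\vartheta=\theta_n/L$, with a constant $\theta_n>0$ fixed in Step 3. Add $\eta\psi^1$ to $w^1$, where $\psi^1\in\Omega_n$ is dual to $\xi^1$. Choose $\eta$ so that $e=(q-w^1)/s\in\Omega_n$ satisfies
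$$\langle e,\bar x\rangle=(1+2\vartheta)\|e\|^2.\tag{3.5}$$
This is possible with $\eta\to0$ as $L\to\infty$. Indeed, the left side is independent of $\eta$ and tends to $\|u^0\|^2$, because $\sigma_0=0$, while $\|e\|^2=\|u^0\|^2+2\eta/s^2+O(\eta^2)$.

The displacement $d^j$ equals $Tx$ at a slow point $x\ne\bar x$, and equals $T\bar x+e$ at $\bar x$. At $w^i$ it is a vector of $\Omega_n$, denoted by $g^i$. By Lemma 3.2,
$$e\perp\xi^J,\xi^{J+1},\qquad g^i\perp\xi^{J+1}\ \ (i<J),\qquad g^i\perp\xi^0\ \ (N\le i<J).\tag{3.6}$$

Let $G_n$ be the span of the switch points of round $n$, and let $\mathcal D$ be the algebraic sum of all $Y_n$ and $G_n$. Deleting the $\ell^2$ component sends the vectors $p_n,q_n,w_n^i$ to bases of the spaces $\Omega_n$, so this sum is direct. For the same reason, every linear functional on $\mathcal D$ that is bounded on each summand and vanishes on all but finitely many is represented by a unique vector of the sum of the $\Omega_n$ and $Z_n$. The bounds in this representation do not depend on the large integers $L_n$. In particular, $(x^j)$ has a biorthogonal sequence.

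**Step 2: the classes.** By Lemma 2.4(b), the round numbers can be divided into consecutive nonempty finite intervals $\mathcal S_0,\mathcal S_1,\dots$ such that $Y_n+G_n\perp Y_m+G_m$ unless $n,m$ lie in equal or adjacent intervals. In the latter case we call $n,m$ *neighbours*. List all round numbers in two ways:
$$\mathcal S_1^\uparrow,\mathcal S_0^\downarrow,\mathcal S_3^\uparrow,\mathcal S_2^\downarrow,\dots\qquad\text{and}\qquad\mathcal S_0^\uparrow,\mathcal S_2^\uparrow,\mathcal S_1^\downarrow,\mathcal S_4^\uparrow,\mathcal S_3^\downarrow,\dots\tag{3.7}$$
The arrows indicate increasing or decreasing order. Any two distinct neighbours occur in opposite orders in the two lists.

Let the class $I_n$ consist of the slow points of round $n$ and $w_n^1,\dots,w_n^{N-1}$. Every other point forms a class by itself. Order the $I_n$ by the first list. Insert $w_n^N,\dots,w_n^{J-1}$ just before $I_n$, and insert $w_n^J$ just after the later of $I_n,I_{n+1}$. This arranges all classes in a sequence.

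**Step 3: a symmetric form $V$ within a class.** On $M=Y+\operatorname{span}\{w^1,\dots,w^{N-1}\}$ define a symmetric form $F$ as follows. For $x\in Y$ and $1\le i,l<N$, $i\ne l$, put
$$\tilde c_i=\vartheta+\frac{\langle g^i,\bar x\rangle-\langle T\bar x,w^i\rangle}{\langle e,w^i\rangle},$$
$$F(x,x)=\frac{\langle e,x\rangle^2}{\langle e,\bar x\rangle}+\operatorname{dist}(x,\mathbb R\bar x)^2,\qquad F(x,w^i)=\frac{\langle g^i,x\rangle-\langle Tx,w^i\rangle}{\tilde c_i-\vartheta},$$
$$F(w^i,w^l)=\frac{\langle g^i,w^l\rangle-\langle g^l,w^i\rangle}{\tilde c_i-\tilde c_l},\qquad F(w^i,w^i)=F^0_{ii}.$$

By Lemma 3.2(b), $\tilde c_i\to c_i$ as $L\to\infty$, so no denominator vanishes for large $L$. Let $\chi(x)$ be the coefficient of $q$ in $x\in Y$. Then $F$ converges in norm to the coercive form
$$x+\sum_iz_iw^i\ \longmapsto\ F^0[(\chi(x),z_1,\dots,z_{N-1})]+\operatorname{dist}(x,\mathbb Rq)^2.$$
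Thus $F$ is bounded and coercive, uniformly for large $L$. Using Lemma 2.3(b), fix $\theta_n$ so that
$$\vartheta F(x,x)\le\tfrac1{40}\langle Tx,x\rangle\qquad(x\in Y).\tag{3.8}$$

For $x\in Y$ and $x'\in M$ put
$$V(x,x')=\langle Tx,x'\rangle-\vartheta F(x,x'),\qquad V(w^i,x')=\langle g^i,x'\rangle-\tilde c_iF(w^i,x').$$
The definition of $F$ makes $V$ symmetric. The definitions of $F$ and $\tilde c_i$ also give
$$F(\bar x,x')=\langle e,x'\rangle\qquad(x'\in M).\tag{3.9}$$
Consequently, for $x^j,x^l\in I_n$,
$$\langle d^j,x^l\rangle-V(x^j,x^l)=\hat c_jF(x^j,x^l),\tag{3.10}$$
where $\hat c_j$ is $1+\vartheta$ at $\bar x$, is $\vartheta$ at the other slow points, and is $\tilde c_i$ at $w^i$. For the one-point classes put $V(w^i,w^i)=\langle K_0\xi^i,\xi^i\rangle$.

**Step 4: the form between classes.** Regard all of $Y_n$ as belonging to $I_n$. If $x'$ belongs to a later class than the first argument, put
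$$V(x,x')=\langle T_nx,x'\rangle\quad(x\in Y_n),\qquad V(w_n^i,x')=\langle g_n^i,x'\rangle.$$
This completes a symmetric form on $\mathcal D$. By (3.6), $e_n$ is orthogonal to every class later than $I_n$. Hence
$$\langle d^j,x^l\rangle-V(x^j,x^l)=0\qquad\text{if }\ell(j)<\ell(l).\tag{3.11}$$

**Step 5: the choice of $L_n$.** For $w=\sum z_iw_n^i\in G_n$ write $\bar w=\sum z_i\xi_n^i$. The blocks of $V$ vanish between rounds that are not neighbours. The remaining blocks behave as follows, with constants that may depend on the rounds but not on the $L$'s.

- On $Y_n$ we have $V(x,x)\ge\frac{39}{40}\langle T_nx,x\rangle$ and $V=O(1/L_n)$.
- On $G_n$ we have $V(w,w)\to\langle K_0\bar w,\bar w\rangle$ as $L_n\to\infty$, by Lemma 3.2(b),(c).
- Between $G_n$ and $G_m$, $m\ne n$, the form is zero.
- Between $Y_n$ and any $G_m$ it is $O(1/L_n)$. Indeed, the entries $\langle g_m^i,x\rangle$, $x\in Y_n$, used in Step 4 vanish by (3.6) and the position of $w_m^J$.
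- Between $Y_n$ and $Y_m$ it is $O(1/L_n)$ if $I_n$ precedes $I_m$.

For $x=\sum(x_n+w_n)\in\mathcal D$, with $x_n\in Y_n$ and $w_n\in G_n$, define the positive definite form
$$\mathcal E(x)=\sum_n\big(\langle T_nx_n,x_n\rangle+\langle K_0\bar w_n,\bar w_n\rangle\big).$$
Relative to $\mathcal E$, the last two kinds of blocks have sizes $O(L_n^{-1/2})$ and $O(\sqrt{L_m/L_n})$. In the last case $m$ precedes $n$ in the second list of (3.7). Every round has finitely many neighbours. If the $L_n$ are large and grow sufficiently fast along the second list, all these blocks are therefore smaller than any prescribed positive bounds.

Let $\Lambda x$ be the vector representing $V(x,\cdot)$ as in Step 1. The same estimates give
$$\|\Lambda x_n\|=O(1/L_n)\|x_n\|,\qquad\|\Lambda w_n-K_0\bar w_n\|=o(1)\|\bar w_n\|.$$
The vectors $K_0\bar w_n$ are mutually orthogonal, and $\|K_0\|\le1/40$. Making the errors summably small, we can thus choose the $L_n$ so that
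$$V(x,x)\ge\tfrac12\mathcal E(x),\qquad\|\Lambda x\|^2\le\tfrac3{40}\mathcal E(x)\qquad(x\in\mathcal D).\tag{3.12}$$

We impose two more requirements in this choice. First, the quadratic form
$$\sigma(x)=\langle Tx-\Lambda x,x\rangle-\|Tx-\Lambda x\|^2=\vartheta F(x,x)-\|Tx-\Lambda x\|^2$$
is to be positive definite on each $Y_n$. This holds for large $L_n$, since its first term has order $1/L_n$ and its second is $O(1/L_n^2)$. Second, the numbers
$$\sigma(w^i)=\langle g^i-\Lambda w^i,w^i\rangle-\|g^i-\Lambda w^i\|^2,$$
which tend to the $\sigma_i$ of the scaled switch, are to lie in $(0,2\sigma_i)$.

**Step 6: the vectors $u^j$ and $v^j$.** Let $\Theta$ be a linear map from $\mathcal D$ into a new orthogonal space. We require that it send the spaces $Y_n$ and the individual switch points into mutually orthogonal subspaces, with $\|\Theta x\|^2=\sigma(x)$ on each of them. By (3.8) and Lemma 3.2(d), $\|\Theta x\|^2\le\frac2{40}\mathcal E(x)$ on $\mathcal D$. Put
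$$v^j=\Lambda x^j+\Theta x^j,\qquad u^j=d^j-v^j.$$

For $x=\sum z_jx^j$, (3.12) gives
$$V(x,x)-2\Big\|\sum z_jv^j\Big\|^2\ge\tfrac14\mathcal E(x).$$
The points of each round are independent, so hypothesis (a) of Lemma 3.1 holds. Hypothesis (b) is (3.10) together with (3.11).

Hypothesis (c) holds by the definition of $\Theta$, except that at $\bar x$ we must account for $e$. Put $f=T\bar x-\Lambda\bar x$. Since $e=(q-w^1)/s\in M$, (3.9) gives $\langle f,e\rangle=\vartheta F(\bar x,e)=\vartheta\|e\|^2$. By (3.5),
$$\langle f+e,\bar x\rangle-\|f+e\|^2=\sigma(\bar x)+\langle e,\bar x\rangle-(1+2\vartheta)\|e\|^2=\sigma(\bar x).$$
Thus (c) holds there too. Lemma 3.1 provides $H$ and $K$ satisfying (3.1) on the Hilbert space $X_1$ constructed so far.

**Step 7: the feasibility problem.** By Lemma 2.3(a), if the switches in Step 1 are small enough, every point of round $n$ lies within $\varepsilon$ of $\gamma(\tau)$ throughout the $n$th interval of Lemma 2.4. Divide that interval equally among these points.

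The sequence $(x^j)$ is bounded and each term is orthogonal to all but finitely many others, so $x^j\rightharpoonup0$. By (3.1), its projection onto $\ker H\cap\ker K$ is constant, and hence zero. Adding the projection onto this common kernel to $K$ preserves (3.1) and $K\le I$, and makes $H+K$ injective.

Rescaling $H$ does not change $W_H$, so Lemma 2.2 applies with $\alpha=\alpha_1$ and $\alpha'=\alpha_2+\dots+\alpha_t$. On $X=X_1\oplus X_1$ take
$$C_1=\ker P,\qquad C_2=\dots=C_t=\ker P',\qquad Q_j=\{0\},\qquad A=K^{1/2}\oplus I.$$
Then $\|A\|=1$, the only solution is $0$, and Algorithm 2.1 generates the points $x^j\oplus0$. ∎

## 4. Examples

In both examples $t=2$, $r=1$, and $s\in(0,1)$ and the weights are arbitrary.

**Example 4.1.** Let $\gamma$ run along the quarter circles joining consecutive unit vectors of $\ell^2$. For $0<\varepsilon<1$, Theorem 3.1 gives a problem
$$x\in C_1\cap C_2,\qquad Ax=0$$
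with the unique solution $0$, and iterates that converge weakly to $0$ although $1-\varepsilon<\|x^k\|<1+\varepsilon$ for all $k$. By Proposition 2.1, this cannot happen with only two sets. On the same problem, Pierra's common factor gives norm convergence from every starting point.

**Example 4.2.** The effect is also visible in the Euclidean setting of [7]. Let $\gamma$ traverse half of a unit circle, then move radially to $0$ and stay there. The proof of Theorem 3.1 gives an index $n$ with
$$\|x^n+x^0\|<2\varepsilon,\qquad\big|\|x^k\|-1\big|<\varepsilon\quad(k\le n).$$
Before applying Lemma 2.2, compress $H$ and $K$ to the span of $x^k,Hx^k,Kx^k$, $k\le n$. These iterates are unchanged, and $H+K$ remains positive definite. We obtain a finite-dimensional linear problem on which the algorithm carries its starting point almost to its negative, while gaining less than $2\varepsilon$ in distance to the solution. Thus no inequality of the form (2.1) holds for Algorithm 2.1 with a constant independent of the problem.

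## 5. Concluding remarks

For linear problems, bounding the ratio of the two factors from above and below guarantees norm convergence. Without such a bound, and with at least two domain sets, the algorithm can approximate every curve compatible with Fejér monotonicity and weak convergence.

The construction uses a specially chosen operator $A$ and starting point, and says nothing about typical starting points. It does not settle the case $t=1$, $r\ge2$, or the case of three subspaces with $A=I$. In both cases the unextrapolated term is an orthogonal projection, whereas Lemma 3.2 uses the freedom to choose a general positive operator.
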